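# ROOTS, ROUNDING AND STRONG POLYNOMIALITY FOR SEMIALGEBRAIC ALLOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We determine which integer allocation problems are strongly polynomial when the returns are scaled members of a fixed semialgebraic family of strictly concave functions. Algorithms are deterministic. They may use real arithmetic, comparisons, the floor of polynomially bounded numbers, and exact roots of polynomials, a root of degree $d$ costing $d$ steps.

Every family falls into one of three classes, according to the complex singularities of its demand curves. In the first, a strongly polynomial algorithm exists with roots of bounded degree. In the second, one exists but needs roots of degree $\Theta(n)$. In the third, the best bound on the number of steps that depends only on the number $n$ of variables is $2^{\Theta(n)}$. Cubic returns and lot sizing costs are in the third class.

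The lower bounds hold for a single budget constraint, and the algorithms handle polymatroidal constraints. The main tool is a density theorem that removes the floor operation from computations of bounded length.

## 1. Introduction

The integer *simple allocation problem* is

$$\text{(SRA)}\qquad \max\Big\{\sum_{j=1}^n f_j(x_j)\ \Big|\ \sum_{j=1}^n x_j=B,\ \ 0\le x_j\le w_j,\ \ x_j\text{ integer}\Big\},$$

with concave $f_j$. The *general allocation problem* (GAP) adds the constraints $\sum_{j\in A}x_j\le r(A)$ of an integer polymatroid.

SRA can be solved in $O(n\log(B/n))$ steps (Frederickson and Johnson 1982, Hochbaum 1994). Dyer and Frieze (1990) suggested that assumptions on the form of the $f_j$ might remove the dependence on $B$. Hochbaum (1994) showed that this fails already for cubics, if the operations are arithmetic, comparison and floor. Her proof rests on the bounds of Renegar (1987) and of Mansour, Schieber and Tiwari (1991), by which these operations cannot approximate a square root in bounded time.

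This leaves two questions. First, is the difficulty in allocation, or only in the square root? The argument gives nothing once square roots are admitted, as they commonly are on a real RAM. Second, which forms of $f_j$ do admit strongly polynomial algorithms?

The main positive results concern quadratics (Brucker 1984, Hochbaum and Hong 1995). They extend to flows (Végh 2016) and to continuous problems with small integer matrices (Cui, Li and Miao 2026). Returns of the shape $a_jf(x/a_j+b_j)$ reduce to the quadratic case (Veinott 1971; Schoot Uiterkamp, Gerards and Hurink 2020). The methods of Zipkin (1980) and Végh (2016) cover other objectives, given a subroutine for the nonlinear equations that couple the variables.

We answer both questions for returns $f_j(x)=w_jF(x/w_j,\theta_j)$, where $F$ is fixed, semialgebraic and strictly concave in its first argument. Our machine can extract roots of polynomials of any degree, at a cost equal to the degree, and can round polynomially bounded numbers.

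As the budget varies, the continuous optimum traces a piecewise algebraic curve. Let $m_n$ be the largest degree of a piece. We prove the following.

* Any algorithm for SRA whose number of steps depends only on $n$ must extract a root of degree at least $m_n$, if $m_n\ge5$ (Theorem 3.2).
* GAP can be solved in a number of steps polynomial in $n$ and $m_n$, with roots of degree $O(m_n)$ (Theorem 5.1).
* The sequence $m_n$ is bounded, or $\Theta(n)$, or $2^{\Theta(n)}$. It is exponential exactly when the demand curves of $F$ have infinitely many complex branch points in all (Theorem 6.1).

For example, with the returns $\theta_jx-x^3/(3w_j^2)$ and $n\ge4$, no algorithm in this model always stops in fewer than $2^{n-1}$ steps, and one always stops in $2^{O(n)}$. So roots do remove the dependence on $B$, but at an exponential price in $n$. No complexity hypothesis is involved.

Galois theory has been used to rule out exact formulas for optima, by Bajaj (1988) and Chèze (2019) among others. The closest work is that of Bannister, Devanny, Eppstein and Goodrich (2014), who introduced computation trees with roots and obtained degree bounds $\Omega(n^{0.677})$ in graph drawing. Those arguments need an irrational output. An integer optimum generates no field extension, and the floor operation is not algebraic.

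Most of this paper is spent on that obstacle. From Mansour, Schieber and Tiwari we take the idea of restricting the input so that floors become polynomials. With roots present, a single restriction of that kind no longer suffices. We show that, on a suitable set of inputs, each floor either is a polynomial in the earlier ones or has a fractional part that behaves as a new free variable. For expressions built from polynomials and floors, related distribution theorems are due to Bergelson and Leibman (2007) and Leibman (2012).

Section 2 sets up the model and the notation. The lower bounds are in §3, and the density theorem on which they rely is in §4. Section 5 gives the algorithm, §6 the classification, and §7 some open questions.

## 2. Preliminaries, notation and examples

**2.1. Forms.** A *form* is a semialgebraic function $F(s,\theta)$ on $[0,1]\times\Theta$ that is continuous and strictly concave in $s$. An instance specifies *types* $\theta_j\in\Theta$, positive integer *sizes* $w_j$ and an integer $B$. The *demand* at price $\lambda$ is

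$$D(\lambda,\theta)=\arg\max_{0\le s\le 1}\{F(s,\theta)-\lambda s\}.$$

It is semialgebraic, and continuous and nonincreasing in $\lambda$. There is a constant $e$, depending only on $F$, such that $D(\cdot,\theta)$ is analytic apart from at most $e$ breakpoints. Between breakpoints it satisfies an irreducible equation of degree at most $e$.

Write $D_j=D(\cdot,\theta_j)$. If $\sum w_jD_j(\lambda)=B$, then $x_j=w_jD_j(\lambda)$ is the continuous optimum of SRA. Here are some examples, with parameters ranging over positive numbers.

| Form | $F(s,\theta)$ | Demand, where it lies in $(0,1)$ |
|---|---|---|
| Quadratic | $\theta s-\theta' s^2/2$ | $(\theta-\lambda)/\theta'$ |
| Stratified sampling | $-\theta/(1+s)$ | $\sqrt{\theta/\lambda}-1$ |
| Square-root profit | $2\sqrt s-\theta s$ | $(\lambda+\theta)^{-2}$ |
| Lot sizing | $-1/(1+s)-\theta s$ | $(\lambda+\theta)^{-1/2}-1$ |
| Cubic | $\theta s-s^3/3$ | $\sqrt{\theta-\lambda}$ |

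An *arc* is the image under $(D_1,\dots,D_n)$ of an open interval on which these functions are analytic and not all constant. Its Zariski closure is an irreducible complex curve, whose degree is the *degree* of the arc. Let $m_n$ be the largest degree of an arc, over all choices of $n$ types.

For an arc of degree $m$, put $K=\mathbb C(\lambda,D_1,\dots,D_n)$. For $h\in K$ let $\deg h$ be its number of poles, which is $[K:\mathbb C(h)]$ if $h$ is nonconstant. Since $[K:\mathbb C(D_1,\dots,D_n)]\le e$, every linear combination of the $D_j$ has degree at most $em$, and a general one has degree at least $m$. For nonconstant $D_j$, the numbers $\deg D_j$ and $\deg\lambda$ differ by a factor of at most $e$. Hence

$$e^{-2}\deg\lambda\ \le\ m\ \le\ ne\deg\lambda,\qquad \deg\lambda\le e^n. \tag{1}$$

**2.2. The model.** An algorithm is deterministic and may contain real constants. Arithmetic operations, sign tests, floors and calls to the rank oracle cost one step. Finding the $i$th real root of a polynomial of degree $d$ with computed coefficients costs $d$ steps. Undefined operations return $0$. *Strongly polynomial* means that the number of steps is bounded by a polynomial in $n$. We impose one restriction.

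**(R)** For fixed $n$ and fixed types, the arguments of the floor are bounded in absolute value by a polynomial in $W=\sum w_j$.

If the constants and the types are algebraic, and the number of steps depends only on $n$, then (R) holds automatically. Indeed, by induction every computed number is then algebraic, of bounded degree and of logarithmic height $O(\log 2W)$.

For fixed $n$, an algorithm with boundedly many steps unfolds into a finite computation tree.

**2.3. Orders of magnitude.** In §§3.1 and 4, objects depend on an integer $N\to\infty$. To avoid repeated passage to subsequences, we work in an ultrapower of $\mathbb R$. Numbers, sets and functions are thus sequences indexed by $N$, that is, internal objects. *Fixed* means independent of $N$, and *bounded* means bounded by a fixed number. A number $h$ is

* *moderate* if $|h|\le N^C$ for some fixed $C$;
* *mild* if $|h|\le N^c$ for every fixed $c>0$, and *large* otherwise;
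* *tiny* if $|h|\le N^{-c}$ for some fixed $c>0$.

For functions, these words refer to the supremum norm. Let $\mathbb F$ be the field of quotients of mild integers. An *arithmetic polynomial* has bounded degree and moderate rational coefficients with a mild common denominator.

We use countable saturation and the following form of overspill.

**(O)** An internal statement that holds for all sufficiently great mild $H$ holds for $H=N^c$, for all sufficiently small fixed $c>0$. Equivalently, one that holds at $N^c$ for arbitrarily small fixed $c>0$ holds for arbitrarily great mild $H$.

A *box* is a product of closed intervals with bounded endpoints. It is *wide* if the reciprocals of its sides are mild. To *shrink* it is to replace it by a wide sub-box. A function is *tame* if it is moderate and semialgebraic of bounded complexity, with arbitrary coefficients. It is *smooth* if one fixed power of $N$ bounds its derivatives of every fixed order.

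**LEMMA 2.1.** *Let $Q$ be a wide box of fixed dimension.*

(a) *A nonzero polynomial $p$ of degree at most $k$ satisfies $|p|\ge\frac12\max_Q|p|$ on a sub-box of relative side $\Omega(k^{-2})$. Consequently, given $k$ semialgebraic sets of uniformly bounded complexity, some sub-box of relative side $\Omega(k^{-2})$ is contained in or disjoint from each of them. Here $k\ge1$ need not be bounded.*

(b) *A tame function on $Q$ is smooth after shrinking.*

**PROOF.** (a) Apply Markov's inequality for polynomials near a maximum point of $|p|$. For the consequence, take the product of the nonzero polynomials that define the sets.

(b) Let $|f|\le N^{C-1}$. By (a) we may assume that $f$ is analytic. It has boundedly many monotone pieces on each line parallel to an axis. So the mean of $|\partial_if|$ is at most a mild multiple of $N^{C-1}$. For a suitable mild $H$, the set $\{|\partial_if|>HN^{C-1}\}$ is therefore too small to contain the sub-box given by (a), and so misses it.

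Repeat this for the derivatives. For every fixed $\ell$ we obtain a sub-box with sides at least $N^{-1/\ell}$ on which the derivatives of order at most $\ell$ are bounded by $N^C$. By overspill the same holds for some unbounded $\ell$. □

## 3. Lower bounds

**3.1. Removing the floor.** A *chart* consists of a wide box $Q$ with coordinates $u=(u_0,\dots,u_k)$ and functions

$$y_0=Nu_0,\qquad y_i=g_i(u_0,\dots,u_{i-1})+u_i\quad(1\le i\le k),$$

with $g_i$ tame. One should think of $y_0$ as the input, $y_i$ as a floor, and $-u_i$ as the fractional part that was discarded.

A tame function is *trivial* on a box if it differs there by a mild function from $P(y_0,\dots,y_k)$, for some arithmetic polynomial $P$. Tame functions are *independent* if no $\mathbb F$-linear combination of them, with coefficients not all zero, is trivial on any wide sub-box. The chart is *free* if each $g_i$, taken alone, is independent in the chart of the preceding coordinates. Shrinking preserves freeness.

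A *class* is a set $\mathcal C=y^0+q\mathbb Z^{k+1}$, with $y^0$ integral and $q$ a mild positive integer. A point $u$ is *admissible* if $y(u)\in\mathcal C$. Theorem 4.1 below implies:

$$\textit{For a free chart and any class, every wide sub-box has an admissible point.}\tag{2}$$

**THEOREM 3.1.** *Let $\xi$ be a bounded semialgebraic function on an open interval $J$, with $\Phi(a,\xi(a))=0$. Here $\Phi\in\mathbb R[a,X]$ has degree $m$ in $X$ and Galois group $S_m$ over $\mathbb C(a)$.*

*Suppose that a finite tree with roots of degree at most $d$, where $d\ge1$, computes $\xi(y_0/N)+O(1/N)$ from all integers $N\ge2$ and $y_0$ with $y_0/N\in J$. Suppose that its floors have arguments of absolute value $N^{O(1)}$. Then $d\ge m$, or $d=3$ and $m=4$.*

**PROOF.** We follow the tree, maintaining a free chart and a class. To each value computed so far we attach an expression in $u$. The expression has bounded length and uses only constants, arithmetic and roots of degree at most $d$. Its constants may depend on $N$. The invariant is that, at every admissible $u$, the input $(N,y_0(u))$ reaches the current node with these values.

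Start with $k=0$, a fixed closed interval $Q\subset J$, and $\mathcal C=\mathbb Z$. An arithmetic operation or a root extends the expressions. At a sign test, shrink $Q$ until the sign is constant.

Consider a floor $\lfloor h\rfloor$. Shrink until the assumed bound $|h|\le N^C$ holds everywhere or nowhere. By (2) it holds everywhere, so $h$ is tame. There are two cases.

*Case 1: $h$ is trivial on no wide sub-box.* Add a coordinate $u_{k+1}\in[-\frac23,-\frac13]$, put $g_{k+1}=h$, and extend the class arbitrarily. The chart stays free, and $\lfloor h\rfloor=h+u_{k+1}$ at admissible points.

*Case 2: after shrinking, $h=P(y)/q'+\mu$,* with $P$ an integer polynomial and $q'$, $\mu$ mild. Refine the class so that $P(y)$ has a constant residue $b\in[0,q')$ modulo $q'$. At admissible points,

$$\lfloor h\rfloor=(P(y)-b)/q'+\lfloor b/q'+\mu\rfloor .$$

The last term takes mildly many values. By Lemma 2.1(a) it is constant after shrinking. This gives the required expression.

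We arrive at a leaf, with an output expression $o(u)$. Shrinking and using (2) again, we get $|o(u)-\xi(u_0)|\le N^{-1/2}$ on all of $Q$.

The mild numbers form a valuation ring whose maximal ideal is the tiny numbers. Denote residues by a bar, and identify fixed reals with their residues. Let $K_0$ be a countable subfield of the ultrapower that contains all our constants and the coefficients of $\Phi$.

Enumerate the polynomials in $u$ over $K_0$ whose largest coefficient has absolute value $1$. Such a polynomial is not tiny on a wide box. By Lemma 2.1(a), we can shrink so that none of its values is tiny. Do this for each polynomial in turn. By saturation, the resulting boxes have a common point $u^*$. Its residues $\bar u_0,\dots,\bar u_k$ are algebraically independent over $\bar K_0$, and the residue field of $K_0(u^*)$ is $L=\bar K_0(\bar u_0,\dots,\bar u_k)$.

The number $o(u^*)$ lies in a tower of extensions of $K_0(u^*)$, each of degree at most $d$. Passing to residue fields does not increase degrees. So the residue of $o(u^*)$, which is a root of $\Phi(\bar u_0,X)$, lies in such a tower over $L$.

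The group of $\Phi(\bar u_0,X)$ over $L$ is $S_m$. This is because $\bar u_0$ is transcendental over $\bar K_0(\bar u_1,\dots,\bar u_k)$, and the Galois group over an algebraically closed field of constants does not depend on that field.

The normal closure of the tower is obtained by successively splitting polynomials of degree at most $d$. Hence every composition factor of its Galois group has order dividing $d!$. The same then holds for the quotient $S_m$. For $m=2$ this gives $d\ge2$, and for $m=3,4$ it gives $d\ge3$. For $m\ge5$ it gives $m!/2\le d!$, so $d\ge m$. □

**3.2. The allocation problem.** We use the uniform position theorem: the monodromy group of the hyperplane sections of an irreducible complex projective curve of degree $m$ is $S_m$ (Arbarello, Cornalba, Griffiths and Harris 1985, Chapter III). The same group arises from a general pencil of hyperplanes. This follows from Zariski's theorem that loops in a general line generate the fundamental group of the complement of a projective hypersurface.

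**THEOREM 3.2.** *Fix a form and $n$. Suppose that an algorithm satisfying (R) solves SRA in a bounded number of steps, with roots of degree at most $d$, where $d\ge1$. Then $d\ge m_n$, or $d=3$ and $m_n=4$. This holds even if the types are fixed at any values that attain $m_n$.*

**PROOF.** Fix an arc of degree $m=m_n\ge2$. Consider the pairs $(w,B)$, with $w>0$, whose hyperplane $w\cdot s=B$ meets the arc. Since $\sum w_jD_j$ is strictly decreasing along the arc, these pairs form an open cone, and the meeting point $s(w,B)$ is unique.

The integer points of an open cone are Zariski dense. So we can choose integer vectors $(\omega,\beta)$ in the cone and $(\omega',\beta')$ such that the pencil

$$(\omega+a\omega')\cdot s=\beta+a\beta'$$

has monodromy $S_m$. Let $\ell$ be a real linear form that separates the $m$ points of a general section in the pencil. On a small interval $J$ about $0$, put $\xi(a)=\ell(s(\omega+a\omega',\beta+a\beta'))$. The minimal polynomial of $\xi$ over $\mathbb C(a)$ has degree $m$ and Galois group $S_m$. It can be taken real, since $\xi$ is real.

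Given $N$ and $y_0$, run the algorithm on $w=N\omega+y_0\omega'$ and $B=N\beta+y_0\beta'$. Let $z$ be its answer, and let $x$ be the continuous optimum, with price $\lambda$.

We cannot have both $z_i\ge x_i+1$ and $z_j\le x_j-1$. Moving a unit from $i$ to $j$ would then increase both $f_i(z_i)-\lambda z_i$ and $f_j(z_j)-\lambda z_j$. Since $\sum z_j=\sum x_j$, it follows that $\|z-x\|_\infty<n$. As $w_j=\Theta(N)$,

$$\ell(z_1/w_1,\dots,z_n/w_n)=\xi(y_0/N)+O(1/N).$$

Theorem 3.1 now applies. □

## 4. A density theorem

We prove (2) by induction on the number of floors. The induction needs a stronger statement, which produces many admissible points at once.

Given a chart and a class, a *path of length $L$* is a map $\tau\mapsto u(\tau)$ from the real interval $[-L,L]$ into $Q$ with two properties. The difference $u(\tau)-u(0)$ is tiny. Also, $y(u(\tau))$ is a vector of integer polynomials of bounded degree, which lies in $\mathcal C$ for integer $\tau$.

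**DENSITY THEOREM (THEOREM 4.1).** *Take a free chart, a class, independent functions $f_1,\dots,f_r$ with $r\ge0$ fixed, and $\alpha\in[0,1]^r$. There is a path of large length on which each $f_i(u(\tau))-\alpha_i\tau$ is within $1$ of an integer polynomial of bounded degree.*

**DISCUSSION.** The case $r=0$, applied to a sub-box, gives (2). The theorem also implies a *uniform version* of itself:

> There is a fixed $c>0$ such that, for every $\alpha$, every cube of side $N^{-c}$ in $Q$ contains such a path of length $N^c$.

To see this, apply (O) to the statement with side $1/H$, length $H$ and degrees at most $\log N/\log H$. Omit from that statement the requirement of tiny variation, which is automatic when $H=N^c$.

We first treat functions on a cube $[-L,L]^\sigma$, with $\sigma$ fixed and $L$ large and moderate. Such a function is *trivial on the cube* if it differs from an arithmetic polynomial by a mild function. Functions are *independent on the cube* if no nonzero $\mathbb F$-combination is trivial on it.

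Norms on polynomials of bounded degree are equivalent. So a moderate polynomial of bounded degree is trivial exactly when each coefficient of each degree $\ell\ge1$ is within a mild multiple of $L^{-\ell}$ of a rational with mild denominator. For polynomials, then, triviality can be checked term by term, and it is unaffected by a mild change of scale. Also, an arithmetic polynomial that is mild on the cube is a constant in $\mathbb F$.

We need Weyl's inequality in the following form (Green and Tao 2012; Proposition 2.2 of the erratum, with equal sides). Write $\|\cdot\|$ for the distance to the nearest integer. Let $p$ be a real polynomial and $0<\delta<\frac12$. Suppose that the mean of $\exp(2\pi ip)$ over $\{1,\dots,L\}^\sigma$ has modulus at least $\delta$. Then some positive integer $q\le\delta^{-C}$ satisfies $\|q\gamma\|\le\delta^{-C}L^{-\ell}$ for each coefficient $\gamma$ of each degree $\ell\ge1$. Here $C$ depends only on $\sigma$ and $\deg p$.

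**LEMMA 4.2.** *Let $p_1,\dots,p_r$ be moderate polynomials of bounded degree, independent on $[-L,L]^\sigma$, and let $\alpha\in[0,1]^r$. There are integer vectors $a,b$ and a large $L'$ with the following property. For $|\tau|\le L'$, the point $a+\tau b$ lies in the cube, and each $p_i(a+\tau b)-\alpha_i\tau$ is within $3/4$ of an integer polynomial in $\tau$ of bounded degree.*

**PROOF.** Write $p_i(a+\tau b)=\sum_\ell p_{i\ell}(a,b)\tau^\ell$. Then $p_{i\ell}$ is homogeneous of degree $\ell$ in $b$. By the termwise criterion, the polynomials $p_{i1}=\nabla p_i(a)\cdot b$ are independent on $[-L,L]^{2\sigma}$.

For each $\ell\ge2$, choose a maximal independent subset $\mathcal H_\ell$ of the $p_{i\ell}$. By homogeneity, these sets and the $p_{i1}$ are jointly independent. By maximality, there is a mild positive integer $q$ such that for $\ell\ge2$,

$$p_{i\ell}=\sum_{h\in\mathcal H_\ell}\nu_{ih}\,\frac hq+\frac{P_{i\ell}}q+\mu_{i\ell}. \tag{3}$$

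Here the $\nu_{ih}$ are mild integers, $P_{i\ell}$ is an integer polynomial, and $\mu_{i\ell}$ is a mild polynomial. Both polynomials can be taken homogeneous of degree $\ell$ in $b$.

For every mild $H\ge2$ there is $(a,b)\in q\mathbb Z^{2\sigma}$ with

$$|a|_\infty,|b|_\infty\le L/H,\qquad \|p_{i1}(a,b)-\alpha_i\|\le1/H,\qquad \|h(a,b)/q\|\le1/H$$

for all $i$ and all chosen $h$. Otherwise, the Erdős–Turán–Koksma inequality gives a nonzero mild integer combination of the $p_{i1}$ and the $h/q$ whose exponential mean over $q\{1,\dots,\lfloor L/(qH)\rfloor\}^{2\sigma}$ is not tiny. By Weyl's inequality this combination is trivial, a contradiction.

By (O) we may take $H=N^c$. At the resulting point, $P_{i\ell}/q$ is an integer and $|\mu_{i\ell}|\le N^{-c}$. So (3) gives $\|p_{i\ell}\|\le N^{-c/2}$ for $\ell\ge2$. Take $L'=N^{c/(4\kappa)}$, where $\kappa\ge1$ is a fixed bound on the degrees. Rounding the coefficients of $p_i(a+\tau b)-\alpha_i\tau$ then changes its values by at most $1/2$ plus a tiny amount. □

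To apply this to tame functions, suppose that the $g_i$ are smooth. Let $u(\cdot)$ map a cube into $Q$ with tiny variation, and let $y(u(\cdot))$ be polynomial of bounded degree. Then:

$$\textit{For smooth $f$ and fixed $A$, $f\circ u$ is within $N^{-A}$ of a polynomial of bounded degree.}\tag{4}$$

This follows from Taylor's formula, applied first to $u_i=y_i-g_i(u_0,\dots,u_{i-1})$ by induction on $i$, and then to $f$.

Let $M$ be large and moderate. A *sheet of scale $M$* is a map $u(\cdot)$ from a cube $|a|_\infty\le M/H_0$ into $Q$, with $H_0$ mild, that has two properties. First, $y(u(a))$ is a vector of integer polynomials of bounded degree, lying in $\mathcal C$ for integer $a$. Second, $u(a)-u(0)$ is tiny on $|a|_\infty\le MN^{-\eta}$ for every fixed $\eta>0$.

We record a degree bound. Suppose $|f_i|\le N^C$, and fix an integer $\Delta_1$ with $M^{\Delta_1/2}\ge N^{C+2}$. Let $R$ be an arithmetic polynomial that differs mildly from an $\mathbb F$-combination of the $f_i\circ u$ on $|a|_\infty\le\sqrt M$. After clearing its denominator, $R$ has integer coefficients and is bounded there by $N^{C+1}$. Therefore

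$$\deg R\le\Delta_1. \tag{5}$$

**LEMMA 4.3.** *Suppose that the $f_i$ and $g_i$ are smooth. Suppose that, for some sheet, the $f_i\circ u$ are independent on $|a|_\infty\le M/H$ for every mild $H\ge H_0$. Then the conclusion of Theorem 4.1 holds.*

**PROOF.** Suppose that the $f_i\circ u$ are dependent on $|a|_\infty\le MN^{-\eta}$ for arbitrarily small fixed $\eta>0$. By (5), the following internal statement holds at these values $H=N^\eta$: some nonzero integer combination, with coefficients at most $H$ in absolute value, is within $H$ of an integer polynomial of degree at most $\Delta_1$ on $|a|_\infty\le M/H$. By (O) it holds for some mild $H\ge H_0$, contrary to the hypothesis.

So the functions are independent on $|a|_\infty\le MN^{-\eta}$ for some small fixed $\eta$. By (4), they are within $1/4$ of polynomials there. Apply Lemma 4.2 to these polynomials and take the path $\tau\mapsto u(a+\tau b)$. □

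**PROOF OF THEOREM 4.1.** We may shrink $Q$ freely, so assume that the $f_i$ and $g_i$ are smooth. It suffices to construct a sheet as in Lemma 4.3.

For $k=0$, take $M=N$ and $u_0(a)=(y^0+qa)/N$, where $y^0\in\mathcal C$ and $y^0/N$ is nearest to the midpoint of $Q$. Independence in the chart gives the required independence on cubes.

Let $k\ge1$. Write $Q=Q'\times I$, $u=(v,t)$ and $y=(y',z)$, so that $z=g(v)+t$. Let $V$ be the $\mathbb F$-span of the $f_i$. Several subspaces below lie in finite-dimensional spaces and can only grow when the box shrinks. To *stabilize* such a subspace is to shrink until no further shrinking enlarges it.

*Step 1: Functions to be controlled in the lower chart.* Let $V_0\subseteq V$ consist of the functions that differ mildly from a polynomial in $t$ of bounded degree whose coefficients are tame functions of $v$. Stabilize $V_0$. Choose such polynomials for a basis of $V_0$, and fix $\Delta\ge1$ greater than their degrees. Let $\mathcal E$ be the $\mathbb F$-span of these polynomials and of $z^\ell$ and $t^\ell$ for $0\le\ell\le\Delta$. For $p\in\mathcal E$, let $p_\ell(v)$ be the coefficient of $t^\ell$.

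We enlarge $\mathcal E$, keeping its dimension finite, to obtain the following property.

**(A)** If $p\in\mathcal E$ has degree at most $\ell$ and $p_\ell$ is trivial on $Q'$, then $p_\ell=P(y')+\mu$, where $P$ is arithmetic, $\mu$ is mild, and both $P(y')z^\ell$ and $\mu t^\ell$ belong to $\mathcal E$.

Treat $\ell=\Delta,\dots,0$ in that order. Stabilize the subspace of those $p$ that satisfy the hypothesis. For each element of a basis, choose $P$ and $\mu$, and adjoin $P(y')z^\ell$ and $\mu t^\ell$. These new elements satisfy (A) for $\ell$, and everything adjoined later has smaller degree. So (A) holds at the end. (Coefficients remain defined on the earlier box, so shrinking does not change degrees.)

Let $U$ be the span of all coefficients of elements of $\mathcal E$, and stabilize its subspace $U_0$ of trivial functions. We have $g\in U$, and $g\notin U_0$ because the chart is free. Choose a basis $\varphi_1=g,\varphi_2,\dots,\varphi_\rho$ of $U$ modulo $U_0$. These functions are independent on $Q'$.

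By induction, the uniform version of the theorem applies to them, with some exponent $c$. Put $M=\lfloor N^{c/2}\rfloor$. This determines $\Delta_1$ in (5).

*Step 2: A path in the lower chart.* Let $t^0$ be the midpoint of $I$. We find a cube of side $N^{-c}$ in $Q'$ in which every point $v$ has the following property.

**(B)** If $f\in V$, and $f(v,\cdot)$ differs mildly from a real polynomial of degree at most $\Delta_1$ on a wide interval centered at $t^0$, then $f\in V_0$.

Take a basis $(h_i)$ of a complement of $V_0$ in $V$. For a nonzero integer vector $\nu$, let $S(\nu,H)$ be the set of $v$ for which $\sum\nu_ih_i(v,\cdot)$ is within $H$ of a polynomial of degree at most $\max(\Delta,\Delta_1)$ on $|t-t^0|\le1/H$. These sets are semialgebraic of uniformly bounded complexity.

For sufficiently great mild $H$ and $|\nu|_\infty\le H$, the set $S(\nu,H)$ contains no cube of side $1/H$. If it did, Lagrange interpolation in $t$ would put $\sum\nu_ih_i$ into $V_0$ after shrinking. By (O), the same holds for $H=N^{c_1}$, with some fixed $0<c_1\le c$.

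Apply Lemma 2.1(a) to the sets $S(\nu,N^{c_1})$ with $|\nu|_\infty\le N^{c_2}$, where $c_2>0$ is fixed and small enough. We obtain a cube of side $N^{-c_1}$ that is disjoint from all of them. Its points satisfy (B): given a counterexample $f$, subtracting its component in $V_0$ and clearing denominators would place $v$ in one of these sets.

Inside this cube, choose a path $v(\tau)$ of length $M^2$ for $\varphi_1,\dots,\varphi_\rho$ and the projected class, with slope $M^{-1/i}$ for $\varphi_i$. It has a further property.

**(C)** If $\varphi\in U$, and $\varphi(v(\tau))$ is trivial on $|\tau|\le M^2/H$ for a mild $H$, then $\varphi\in U_0$.

Indeed, let $\varphi\notin U_0$. Up to a trivial function, $\varphi(v(\tau))$ equals $\gamma\tau$, where $\gamma$ is a nonzero $\mathbb F$-combination of the slopes. Thus $|\gamma|=M^{-1/i+o(1)}$ for some $i$. No nonzero mild integer multiple of $\gamma$ is within $M^{-2+o(1)}$ of an integer, so $\gamma\tau$ is not trivial.

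*Step 3: The sheet.* Write

$$g(v(\tau))=G(\tau)+\tau/M+\vartheta(\tau),$$

with $G$ an integer polynomial and $|\vartheta|\le1$. By (4) and Markov's inequality, $\vartheta(\tau)-\vartheta(0)=O(|\tau|/M^2+1/N)$.

Choose an integer $z^0\in[0,q)$ so that $G(0)+z^0$ has the residue that $\mathcal C$ prescribes for $z$. Choose a multiple $\tau^0$ of $q$ with $|z^0-\tau^0/M-\vartheta(0)-t^0|\le q/M$. Then $\tau^0/M$ is mild. For $a=(a_1,a_2)$ put

$$\tau=\tau^0+q(a_1+Ma_2),\qquad z=G(\tau)+z^0+qa_2, \tag{6}$$

and let $u(a)=(v(\tau),t)$, where $t=z-g(v(\tau))$. Then

$$t-t^0=-qa_1/M-\big(\vartheta(\tau)-\vartheta(0)\big)+O(q/M).\tag{7}$$

By (6) and (7), this is a sheet of scale $M$. Solving (7) for $a_1$ and then (6) for $a_2$ shows more. For each mild $H\ge H_0$ there is a mild $H'$ such that the points $|a|_\infty\le M/H$ cover the strip

$$|\tau|\le M^2/H',\qquad |t-t^0|\le1/H'.$$

Finally, (6) expresses $a_1$ and $a_2$ as arithmetic polynomials in $(\tau,z)$ of degree one in $z$.

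*Step 4: Independence on the sheet.* Suppose that $f\in V$ and that $f\circ u$ is trivial on $|a|_\infty\le M/H$. By (5) and Step 3, there is an arithmetic polynomial $R=\sum_{\ell\le\Delta_1}R_\ell(\tau)z^\ell$ such that

$$f(v(\tau),t)-R\big(\tau,\,g(v(\tau))+t\big)$$

is mild on a strip as above. Taking $\tau=0$ and using (B), we get $f\in V_0$. So $f$ differs mildly from some $p\in\mathcal E$ of degree less than $\Delta$. The difference $p-R$ is a polynomial in $t$ that is mild on the strip, and hence its coefficients are mild.

Suppose that $R$ has degree $\ell>\Delta$ in $z$. Then $R_\ell$ and $\ell R_\ell\, g(v(\tau))+R_{\ell-1}$ are both mild. The first fact makes $R_\ell$ a nonzero constant in $\mathbb F$. The second then makes $g(v(\tau))$ trivial, contrary to (C). So $R$ has degree at most $\Delta$ in $z$.

We now prove the following by induction on $\ell\le\Delta$. If $p\in\mathcal E$ and an arithmetic $R$ have degree at most $\ell$, in $t$ and $z$ respectively, and $p-R$ is mild on the strip, then $p$ is trivial on $Q$.

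For $\ell=-1$ we have $p=0$. For $\ell\ge0$, the function $p_\ell(v(\tau))-R_\ell(\tau)$ is mild. By (C), $p_\ell\in U_0$. Write $p_\ell=P(y')+\mu$ as in (A). The arithmetic polynomial $P(y'(v(\tau)))-R_\ell(\tau)$ is mild, so it is a constant $\kappa\in\mathbb F$. Put

$$\tilde p=p-(P(y')-\kappa)z^\ell-(\mu+\kappa)t^\ell .$$

Then $\tilde p\in\mathcal E$ has degree less than $\ell$, and it differs mildly from $R-R_\ell z^\ell$ on the strip. By induction $\tilde p$ is trivial, and therefore so is $p$.

Thus $f$ is trivial on $Q$. Since the $f_i$ are independent, $f$ is the zero combination. Lemma 4.3 completes the proof. □

## 5. The main algorithm

A fixed semialgebraic function can be evaluated in $O(1)$ steps with roots of bounded degree, by cylindrical decomposition. This applies to $F$, to $D$ and to the breakpoints.

The following procedure solves the continuous SRA for $0<B<W$. The cases $B=0$ and $B=W$ are immediate. Put $S(\lambda)=\sum w_jD_j(\lambda)$.

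**Procedure price**

*Step 0:* Sort the breakpoints of all the $D_j$ and evaluate $S$ at them. If $S(\lambda)=B$ at one of them, go to Step 3. Otherwise find the open interval of the resulting partition on which $S$ crosses $B$. Set $k=1$.

*Step 1:* Evaluate $S$ at $k^2+1$ distinct points of that interval. By linear algebra, look for a nonzero polynomial $\Psi(\lambda,Y)$ of degree at most $k$ that vanishes at these points of the graph of $S$.

*Step 2:* If one is found and $\Psi(\cdot,B)\not\equiv0$, test each real root of $\Psi(\cdot,B)$ for $S(\lambda)=B$. If no solution has been found, increase $k$ by one and return to Step 1.

*Step 3:* Output $x_j=w_jD_j(\lambda)$.

**THEOREM 5.1.** *For every form, GAP can be solved in a number of steps polynomial in $n$ and $m_n$. The algorithm satisfies (R) and uses roots of degree $O(m_n)$.*

**PROOF.** On the interval of Step 0, $S$ is analytic and nonconstant. By §2.1, its graph lies on an irreducible plane curve of degree

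$$k_0\le\deg\lambda+\deg S\le2e^2m_n .$$

If the procedure reaches $k=k_0$, Bézout's theorem forces $\Psi$ to be the equation of that curve. The curve is not the line $Y=B$, so Step 2 succeeds. Hence *price* runs within the stated bounds.

For GAP, put

$$r'(A)=\min\Big\{B,\ \min_{A'\subseteq A}\big(r(A')+w(A\setminus A')\big)\Big\}.$$

The problem is feasible exactly when $r'(\{1,\dots,n\})=B\ge0$. Its continuous feasible set is then the base polytope of the polymatroid $r'$. Submodular functions can be minimized in strongly polynomial time (Schrijver 2000), so $r'$ can be evaluated.

We apply the decomposition method of Fujishige (1980) and Groenevelt (1991). Let $x$ be the output of *price*. If $x$ is feasible, it is the continuous optimum $x^*$. Otherwise find a set $A$ that minimizes $r'(A)-x(A)$.

This set is tight at $x^*$. Indeed, if $x_i^*<x_i$ and $x_j^*>x_j$, a small transfer from $j$ to $i$ would improve $x^*$, so some tight set contains $i$ and not $j$. Taking intersections and unions gives a tight set $T$ that contains all such $i$ and no such $j$. Then

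$$r'(T)-x(T)=x^*(T)-x(T)\le x^*(A)-x(A)\le r'(A)-x(A)\le r'(T)-x(T),$$

and equality holds throughout. We may therefore recurse on the restriction to $A$ and the contraction by $A$. This finds $x^*$ with at most $2n-1$ simple problems.

Some integer optimum $z$ satisfies $\|z-x^*\|_\infty<n$ (Moriguchi, Shioura and Tsuchimura 2011). Run the greedy algorithm from the lower bounds $\max\{0,\lfloor x_j^*\rfloor-n\}$. It finds an integer optimum (Federgruen and Groenevelt 1986) after at most $n(n+1)$ increments. Each feasibility check is a submodular minimization, and the only floors are those of the $x_j^*\le W$. □

## 6. The three classes

A *branch* of a form is the restriction of some $D(\cdot,\theta)$ to an open interval on which it is analytic. It continues to an algebraic function of a complex price $\lambda$. Let $\mathcal B\subseteq\mathbb C$ be the set of prices over which some such function ramifies. Let $\mathcal P\subseteq\mathbb C$ be the set of prices over which some such function has a pole.

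**THEOREM 6.1.** *For every form, in the model of §2.2, exactly one of the following holds. The complexity statements apply to both SRA and GAP.*

(a) *$\mathcal B$ and $\mathcal P$ are finite. Then $m_n=O(1)$, and there is a strongly polynomial algorithm with roots of bounded degree.*

(b) *$\mathcal B$ is finite and $\mathcal P$ is infinite. Then $m_n=\Theta(n)$. There is a strongly polynomial algorithm, and roots of degree $\Theta(n)$ are necessary and sufficient for one.*

(c) *$\mathcal B$ is infinite. Then $m_n=2^{\Theta(n)}$, and the best bound on the number of steps in terms of $n$ alone is $2^{\Theta(n)}$.*

**PROOF.** By Theorems 3.2 and 5.1, it suffices to estimate $m_n$.

The minimal polynomials of branches form a semialgebraic family, since their degrees are bounded. Poles lie over the zeros of the leading coefficient. A price is a branch point exactly when the curve over a small punctured disc about it has fewer connected components than sheets. By Hardt's triviality theorem, the number of components varies semialgebraically in a semialgebraic family (Bochnak, Coste and Roy 1998, §9.3). Hence $\mathcal B$ and $\mathcal P$ are semialgebraic, and each is finite or uncountable.

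Suppose that $\mathcal B$ is finite. The sphere has only finitely many covers of degree at most $e$ that are unramified outside $\mathcal B\cup\{\infty\}$. So the field $K$ of every arc embeds in one fixed finite extension of $\mathbb C(\lambda)$. Thus $\deg\lambda=O(1)$, and (1) gives $m_n=O(n)$.

If $\mathcal P$ is also finite, the poles of all the $D_j$ lie at boundedly many places of $K$ and have bounded order. Every linear combination of the $D_j$ then has bounded degree, so $m_n=O(1)$.

If $\mathcal P$ is uncountable, some interval with rational endpoints carries branches with infinitely many poles in all. Choose $n$ of them in turn, each having a pole over a new price. A general linear combination has at least $n$ poles, so $em_n\ge n$.

If $\mathcal B$ is uncountable, choose in the same way $n$ branches on a common interval, each having a new branch point. The field generated by the earlier branches is unramified over that point. So each new branch at least doubles the degree over $\mathbb C(\lambda)$, and $\deg\lambda\ge2^n$. By (1), $2^n/e^2\le m_n\le ne^{n+1}$. □

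The class can often be read from the demand formula. In the table of §2.1, the quadratic and sampling forms are in class (a). The square-root profit has a pole that moves with $\theta$, and is in class (b). Lot sizing and the cubic have moving branch points, and are in class (c). For the cubic the degree can be computed exactly.

**COROLLARY 6.2.** *Let $n\ge4$, and consider SRA with returns $\theta_jx_j-x_j^3/(3w_j^2)$ and rational $\theta_j$. Allow algebraic constants and unrestricted use of the floor. Every deterministic algorithm whose number of steps is bounded in terms of $n$ must extract a root of degree at least $2^{n-1}$. There is such an algorithm with $2^{O(n)}$ steps.*

**PROOF.** On an arc, the nonconstant demands satisfy $D_i^2-D_j^2=\theta_i-\theta_j$. Bézout's theorem gives $m_n\le2^{n-1}$.

Take distinct rational $\theta_j\in(0,\frac12)$ and $\lambda\in(-\frac12,0)$. The branch points are distinct, so $\deg\lambda=2^n$. Since $\lambda=\theta_1-D_1^2$, we have $K=\mathbb C(D_1,\dots,D_n)$ and $\deg D_1=2^{n-1}$. These types therefore attain $m_n=2^{n-1}$. Condition (R) is automatic by §2.2, so Theorems 3.2 and 5.1 apply. □

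Taking $d=1$ in Theorem 3.2 gives a necessary condition for algorithms that satisfy (R) and use no roots. A bounded number of steps is possible only if every arc is a line segment. Between breakpoints, the demands must then be affine functions of one common function of the price. This is the structure that underlies the reduction of $a_jf(x/a_j+b_j)$ to the quadratic case.

## 7. Concluding remarks

The lower bounds concern algorithms whose number of steps is independent of the data. When the degree of the roots is below the threshold, they show that the number of steps is unbounded, but they give no rate of growth in $B$. A quantitative density theorem might supply one. The upper bounds count exact real operations, and we make no claim about bit complexity.

We have not treated randomized algorithms. For those, one would want equidistribution of the admissible points in place of their existence. Transcendental returns and operations, such as the exponentials of the search effort problem, are also outside our setting.

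Finally, SRA and GAP have the same classification because the decomposition method reduces a polymatroid to problems with a single price. A network flow problem couples many prices. Theorem 3.1 can still be applied there, and it would be interesting to know which forms in classes (a) and (b) remain strongly polynomial.
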